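# Interference Between Factors in the CP Factor Model for Dynamic Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the CP factor model for an order-$K$ tensor time series, the known error bounds for refined loading estimators vanish with the noise. We quantify the failure of this property when the number $r$ of factors is large. Let the loading vectors in each mode have coherence at most $\vartheta$, with $C\vartheta^{-K}\le r\le c\vartheta^{-(2K-1)}$. Up to a factor $(\log r)^{K+1}$, the minimax squared error is the usual noise term plus
$$T^{-1}\min\{r^2\vartheta^{3K-1},\ r\vartheta^{2K-2}\},$$
which depends on neither the noise level nor the dimensions. We assume independent linear factor processes of comparable strength, white Gaussian noise no stronger than the factors, mode dimensions at least $C\vartheta^{-2}\log r$, and a polynomially large sample size $T$. The lower bound comes from an explicit construction. It also holds for known non-Gaussian factor laws that satisfy a smoothness condition, so higher order moments cannot improve the rate. Least squares on the autocovariance tensor attains only the second term of the minimum. A closed-form spectral correction attains the first.

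## 1 Introduction

Trade flows, traffic counts and image sequences are recorded as tensors that evolve in time. Han, Yang, Zhang and Chen (2024), hereafter HYZC, describe such data by the tensor factor model with CP structure (TFM-cp),
$$\mathcal X_t=\sum_{i=1}^r w_if_{it}\,a_{i1}\otimes\cdots\otimes a_{iK}+\mathcal E_t,\qquad t=1,\dots,T.\tag{1}$$
The loading vectors $a_{ik}\in\mathbb R^{d_k}$ have unit length, the factors $f_{it}$ are uncorrelated, and the noise is white.

Suppose each $w_if_{it}$ has lag-$h$ autocovariance of order $\lambda$, and the noise variance is at most $\sigma^2\le\lambda$. Put $\nu=\sigma^2/\lambda$. Under their conditions, the HOPE estimator of HYZC has squared error $O(\nu d_{\max}/T)$. This *ideal rate* is that of a model with one factor, so the other $r-1$ factors cost nothing.

Their analysis starts from multiplicative coherence. If the loadings in each mode have inner products at most $\vartheta$ in absolute value, the Gram matrix of the rank-one tensors is within $r\vartheta^K$ of the identity. This is informative only for $r<\vartheta^{-K}$. Their refinement step also needs linearly independent loadings in each mode. HYZC suggest that other projection schemes could weaken these conditions, and that higher cross moments might help because their components are closer to orthogonal. We ask what any method can achieve for $r>\vartheta^{-K}$.

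Several extensions of HOPE are available. Han and Zhang (2023) analyze the corresponding algorithms for independent data, with $r^{5/2}\vartheta^K$ small for the refinement. Chen, Han and Yu (2026) use contemporary covariances and random projections. Chang, Huang, Yao and Yu (2026) allow correlated factors and non-orthogonal loadings, for fixed $r\le d_{\min}$. Chang, Du, Huang and Yao (2026) allow rank-deficient loadings in the matrix case, and Ye and Yau (2026) study quasi-likelihood for that case. For general CP decompositions, Kruskal (1977), Lim and Comon (2010) and Bhaskara et al. (2014) give uniqueness conditions, and Tichavský et al. (2013) give Cramér–Rao bounds under additive noise. An error that persists without noise is known in array processing with more sources than sensors (Wang and Nehorai, 2017). To our knowledge, none of these works gives the risk of (1) in the range considered here.

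Under the assumptions of Section 4, and for $C\vartheta^{-K}\le r\le c\vartheta^{-(2K-1)}$, we show that the minimax squared error is
$$\frac{\nu d_{\max}+J}{T},\qquad J=\min\{r^2\vartheta^{3K-1},\ r\vartheta^{2K-2}\},\tag{2}$$
up to a factor $(\log r)^{K+1}$. This requires $d_{\min}\ge C\vartheta^{-2}\log r$ and $T\ge(r+\nu d)^4\vartheta^{-K-3}$, where $d=d_1\cdots d_K$. The logarithm is absent for $r\ge C\vartheta^{-K-1}$, and also at a dense set of smaller exponents.

The term $J$ is the cost of the other factors. It is quadratic in $r$ up to $r=\vartheta^{-K-1}$ and linear afterwards. This transition lies inside the range when $K\ge3$. Below the transition, the least squares criterion from which HYZC start is suboptimal by a factor that can reach order $1/\vartheta$, and we give a correction that removes this loss.

Section 2 describes the loadings behind the lower bound. Section 3 presents the estimators, and Section 4 states the risk bounds. Section 5 lists what remains open. All proofs are in Appendix A.

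### 1.1 Notations and preliminaries

We write $\|\cdot\|$, $\|\cdot\|_{\rm S}$ and $\|\cdot\|_{\rm F}$ for the Euclidean, spectral and Frobenius norms. Tensors are identified with vectors in $\mathbb R^d$. Put
$$a_i=\otimes_k a_{ik},\qquad A=(a_1,\dots,a_r),\qquad A_k=(a_{1k},\dots,a_{rk}),\qquad G=A^\top A.$$
Let $d_{\min}$ and $d_{\max}$ be the smallest and largest $d_k$.

A family of unit vectors is *$\vartheta$-incoherent* if distinct members have inner products at most $\vartheta$ in absolute value. A loading system is $\vartheta$-incoherent if this holds in every mode. We always take $\vartheta\le1/2$. Gershgorin's theorem gives $\|A_k\|_{\rm S}^2\le1+r\vartheta$ and $\|G\|_{\rm S}\le1+r\vartheta^K$.

The squared Hellinger distance is $H^2=\int(\sqrt p-\sqrt q)^2$. It is subadditive over products, it is at most the Kullback–Leibler divergence, and total variation is at most $H$.

The order $K\ge2$ is fixed. Positive constants $c,C$ depend only on $K$ and on the constant $\kappa$ of Section 4. Constants $c_\alpha,C_\alpha$ may also depend on $\alpha$.

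## 2 A tensor factor model with confounded loadings

With $g_{it}=w_if_{it}$, model (1) reads $x_t=Ag_t+e_t$. Moving $a_{11}$ by a small vector $v$ adds $g_{1t}\,v\otimes a_{12}\otimes\cdots\otimes a_{1K}$ to the data. Suppose that
$$v\otimes a_{12}\otimes\cdots\otimes a_{1K}=\sum_{j\ne1}\gamma_ja_j.\tag{3}$$
Then the same data arise by keeping the loadings fixed and replacing $g_{jt}$ by $g_{jt}+\gamma_jg_{1t}$. Even without noise, the change can be detected only through the dependence it creates among the factors. This takes about $\|\gamma\|^{-2}$ observations.

The total error depends on how many directions $v$ admit such a representation, and on the size of $\gamma$. We say that a $\vartheta$-incoherent system has *confounding level* $J_0$ if:

- $|a_{1k}^\top a_{jk}|\le\vartheta/2$ for all $j\ne1$ and all $k$;
- there is a subspace $\mathcal U\perp a_{11}$ of dimension $m\ge1$ such that every unit $v\in\mathcal U$ satisfies (3) with $\|\gamma\|^2\le m/J_0$.

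**Proposition 1.** *Let $r\le\vartheta^{-2K}$. A $\vartheta$-incoherent system of $r$ factors with confounding level $J_0$ exists in each of the following cases.*

*(i) $r\ge C\vartheta^{-K}$, $d_{\min}\ge C\vartheta^{-2}\log r$, and $J_0=cJ/(\log r)^{K+1}$.*

*(ii) $\alpha\in[K,K+1]$ is rational, $r\ge C_\alpha\vartheta^{-\alpha}$, $d_{\min}\ge C_\alpha\vartheta^{-2}$, and $J_0=c_\alpha r\vartheta^{3K-1-\alpha}$.*

**Remark 1 (The construction).** Factors are indexed by polynomials over a finite field. Their loadings record residues modulo irreducible polynomials. With linear moduli these are centered columns of the matrices of DeVore (2007). The use of disjoint sets of moduli to force exact cancellation is inspired by Alon (1994). The additional ingredient here is a second family of moduli, of smaller degree. It makes about $(r\vartheta^K)^2$ directions satisfy (3) at once, up to the transition. One direction alone would give only $J_0\asymp r\vartheta^{2K-1}$.

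## 3 Estimation procedures

Fix a lag $h\ge1$ and let $\lambda_i=\mathbb Eg_{i,t-h}g_{it}$. The symmetrized sample autocovariance and its mean are
$$\widehat\Sigma=\sum_{t=h+1}^T\frac{x_{t-h}x_t^\top+x_tx_{t-h}^\top}{2(T-h)},\qquad \Sigma=\sum_i\lambda_ia_ia_i^\top .$$
Let $V_{ik}:\mathbb R^{d_k}\to\mathbb R^d$ map $v$ to the tensor obtained from $a_i$ by replacing $a_{ik}$ with $v$. Put $U_{ik}=V_{ik}(I-a_{ik}a_{ik}^\top)$. Its range consists of the directions in which $a_i$ moves when $a_{ik}$ rotates.

The other factors have total variance of order $\lambda\|A^\top U_{ik}\|_{\rm F}^2$ in these directions, and least squares pays for all of it. The part carried by eigenvalues of $AA^\top$ that are bounded away from zero can be removed. Define
$$\Phi=\varphi(AA^\top),\qquad\varphi(x)=\min(2x,1).$$

**Proposition 2.** *For every $\vartheta$-incoherent system and all $i,k$,*
$$\|A^\top U_{ik}\|_{\rm F}^2\le r\vartheta^{2K-2},\qquad \|A^\top(I-\Phi)U_{ik}\|_{\rm F}^2\le6r^2\vartheta^{3K-1}.$$
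*Both matrices have squared spectral norm at most $\vartheta^{2K-2}(1+r\vartheta)$.*

These are the two terms in $J$. In the following algorithm, a tilde marks a quantity computed from the fitted loadings.

> **Algorithm 1: Spectrally corrected least squares**
>
> **Input:** the observations, $r$, $\vartheta$ and $h$.
>
> 1. Minimize $\|\widehat\Sigma-\sum_{i\le r}\tilde\lambda_i\tilde a_i\tilde a_i^\top\|_{\rm F}$ over real $\tilde\lambda_i$ and $2\vartheta$-incoherent systems $\{\tilde a_{ik}\}$.
> 2. Form the residual $R=\widehat\Sigma-\sum_i\tilde\lambda_i\tilde a_i\tilde a_i^\top$.
> 3. Let $\hat a_{ik}$ be the normalization of $\tilde a_{ik}-\tilde\lambda_i^{-1}\tilde U_{ik}^\top\tilde\Phi R\,\tilde a_i$. If $\tilde\lambda_i=0$, put $\hat a_{ik}=\tilde a_{ik}$.
>
> **Output:** the least squares estimator $\tilde a$ and the corrected estimator $\hat a$.

The minimum exists when $r(2\vartheta)^{2K}\le1/2$. Indeed, the loadings range over a compact set, and the Gram matrix of the $\tilde a_i\tilde a_i^\top$ is at least $I/2$.

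**Remark 2 (Computation).** Step 1 is the least squares problem in Section 3 of HYZC, with a coherence constraint. It is nonconvex, and we do not claim that it can be solved in polynomial time. Step 3 is a one-step adjustment in the spirit of Le Cam, with the residual as a control variate. It needs no knowledge of the noise covariance.

## 4 Theoretical Properties

An estimator returns $r$ tuples of unit vectors. Since signs and labels are arbitrary, we use
$$\ell_i=\min_j\max_k\|\hat a_{jk}\hat a_{jk}^\top-a_{ik}a_{ik}^\top\|_{\rm S}^2,\qquad \mathcal R(\hat a)=\max_i\mathbb E\,\ell_i .$$
Fix $\lambda>0$ and a constant $\kappa\ge105$, the eighth moment of $N(0,1)$.

**Assumption 1.** The $e_t$ are independent centered Gaussian vectors, independent of the factors. They satisfy $\mathrm{Cov}(e_t)\preceq\sigma^2I$, where $0\le\sigma^2\le\lambda$.

**Assumption 2.** The factors are $g_{it}=\sum_{s\ge0}\phi_{is}\zeta_{i,t-s}$. The innovations are independent, and identically distributed in $t$ for each $i$. They have mean zero, variance one and eighth moment at most $\kappa$. Moreover $\lambda_i\ge\lambda$, $(\sum_s|\phi_{is}|)^2\le\kappa\lambda$ and $T\ge4h$.

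**Assumption 3.** For each $i$ and $z\in\mathbb R^T$, the laws of $(g_{it})_{t\le T}$ and $(g_{it}+z_t)_{t\le T}$ satisfy $H^2\le\kappa\|z\|^2/\lambda$.

Assumption 2 asks for independent factors of comparable strength, which HYZC do not require. Assumption 3 is used only for the lower bound. Both hold for
$$g_{it}=\sqrt\lambda\,(2\zeta_{it}+\beta_i\zeta_{i,t-h}),\qquad \beta_i\in[1/2,1],\quad\zeta_{it}\sim N(0,1),\tag{4}$$
whose path covariance is at least $\lambda I$. With distinct $\beta_i$, this example also satisfies the three assumptions of HYZC.

Assumption 3 also holds for stationary AR(1) factors whose innovations have location Fisher information at most $\kappa/\lambda$. These may be skewed or have polynomial tails. To check this, write the path in terms of its first value and its later innovations. These are independent, and each has Fisher information at most $\kappa/\lambda$.

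**Theorem 1.** *Fix any factor law satisfying Assumptions 2 and 3, and let the noise entries be i.i.d. $N(0,\sigma^2)$ with $\sigma\ge0$. In either case of Proposition 1, with the corresponding $J_0$,*
$$\inf_{\hat a}\ \sup\ \mathcal R(\hat a)\ \ge\ c\min\Big\{\frac1r,\ \frac{\nu d_{\max}+J_0}{T}\Big\}.$$
*The supremum is over $\vartheta$-incoherent systems. The estimator may know the laws of the factors and the noise.*

**Theorem 2.** *There is a constant $c_0>0$ with the following property. Suppose Assumptions 1 and 2 hold, the system is $\vartheta$-incoherent, and $\vartheta^{-K}\le r\le c_0\vartheta^{-(2K-1)}$. With $Q_T=(r+\nu d)^4/(\vartheta^4T^2)$,*
$$\mathcal R(\tilde a)\le C\,\frac{\nu d_{\max}+r\vartheta^{2K-2}}T+CQ_T,\qquad 
\mathcal R(\hat a)\le C\,\frac{\nu d_{\max}+r^2\vartheta^{3K-1}}T+CQ_T .$$

Let $T_0=(r+\nu d)^4\vartheta^{-K-3}$. In the range of Theorem 2, $T\ge T_0$ implies $Q_T\le\vartheta^{K-1}/T\le J/T$ and $(\nu d_{\max}+J)/T\le1/r$. Using $\hat a$ when $r\le\vartheta^{-K-1}$ and $\tilde a$ otherwise gives the main result.

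**Corollary 1.** *Let $C\vartheta^{-K}\le r\le c_0\vartheta^{-(2K-1)}$ and $T\ge\max(T_0,4h)$. Let $\mathcal R^*$ be the minimax risk over $\vartheta$-incoherent systems and all laws satisfying Assumptions 1 and 2. If $d_{\min}\ge C\vartheta^{-2}\log r$, then*
$$c\,\frac{\nu d_{\max}+J/(\log r)^{K+1}}T\le\mathcal R^*\le C\,\frac{\nu d_{\max}+J}T .$$
*Moreover $\mathcal R^*\asymp(\nu d_{\max}+J)/T$ in each of two cases:*

*(a) $r\ge C\vartheta^{-K-1}$ and $d_{\min}\ge C\vartheta^{-2}$.*

*(b) $C_\alpha\le r\vartheta^\alpha\le M$ and $d_{\min}\ge C_\alpha\vartheta^{-2}$ for a rational $\alpha\in[K,K+1]$. Here the constants also depend on $\alpha$ and $M$.*

The next theorem shows that least squares needs the correction.

**Theorem 3.** *Let $C\vartheta^{-K}\le r\le c_0\vartheta^{-(2K-1)}$ with $c_0$ small enough. Let $d_{\min}\ge C\vartheta^{-2}$, $\sigma=0$ and $T\ge\max(T_0,4h)$. For the factors (4), there is a $\vartheta$-incoherent system with $\mathcal R(\tilde a)\ge c\,r\vartheta^{2K-2}/T$.*

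**Remark 3 (Comparison with the ideal rate).** With i.i.d. noise, the signal-to-noise ratio of HYZC is $\mathrm{SNR}\asymp r/(\nu d)$. When it is bounded below, the ideal rate tends to zero as the dimensions grow, while $J/T$ does not. In this case $T_0\lesssim r^{13/2}$, so $d$ may be arbitrarily larger than $T$.

If all $d_k\asymp\vartheta^{-2}$, then $\nu d_{\max}\asymp r\vartheta^{2K-2}/\mathrm{SNR}$. In case (a), raising the SNR above a constant therefore does not improve the order of the minimax risk. For example, take $K=3$, $d_k\asymp n$ and $\vartheta\asymp n^{-1/2}$. The range is $n^{3/2}\lesssim r\lesssim n^{5/2}$, and $J\asymp\min(r^2/n^4,\ r/n^2)$.

**Remark 4 (Higher moments and several lags).** Theorem 1 holds separately for each admissible factor law, and Algorithm 1 uses one second moment at one lag. Under Assumptions 1–3 and the conditions of Corollary 1, higher cross moments and additional lags thus improve the worst-case rate by at most the logarithmic factor. This holds even if the factors are non-Gaussian and have distinct known spectra. In this setting it answers the statistical part of the question in Section 7 of HYZC.

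**Remark 5 (The upper end of the range).** Theorem 2 cannot be extended beyond a constant multiple of $\vartheta^{-(2K-1)}$. For $C\vartheta^{-(2K-1)}\le r\le\vartheta^{-2K}$ and $d_{\min}\ge C\vartheta^{-2}$, two different $\vartheta$-incoherent systems can generate the same law. See Step 5 in the proof of Proposition 1.

## 5 Discussion

In the range studied here, the factors act as noise for one another, and (2) measures this effect up to logarithms. We do not know whether the logarithmic factor can be removed for every $r$ below the transition. We have not optimized $T_0$. We also do not know whether a polynomial-time estimator attains (2). Higher moments may still help with computation, or with identification beyond $r\asymp\vartheta^{-(2K-1)}$.

## References

Alon, N. (1994). Explicit Ramsey graphs and orthonormal labelings. *Electron. J. Combin.* 1.

Bhaskara, A., Charikar, M. and Vijayaraghavan, A. (2014). Uniqueness of tensor decompositions with applications to polynomial identifiability. arXiv:1304.8087.

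Chang, J., Du, Y., Huang, G. and Yao, Q. (2026). Identification and estimation for matrix time series CP-factor models. *Ann. Statist.*

Chang, J., Huang, G., Yao, Q. and Yu, L. (2026). CP-factorization for high dimensional tensor time series and double projection iterations. arXiv:2606.08560.

Chen, B., Han, Y. and Yu, Q. (2026). Estimation and inference for CP tensor factor models. arXiv:2406.17278.

DeVore, R. (2007). Deterministic constructions of compressed sensing matrices. *J. Complexity* 23.

Han, Y., Yang, D., Zhang, C.-H. and Chen, R. (2024). CP factor model for dynamic tensors. *J. R. Stat. Soc. B* 86. arXiv:2110.15517.

Han, Y. and Zhang, C.-H. (2023). Tensor principal component analysis in high dimensional CP models. arXiv:2108.04428.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.* 18.

Lim, L.-H. and Comon, P. (2010). Multiarray signal processing: tensor decomposition meets compressed sensing. arXiv:1002.4935.

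Shoup, V. (2009). *A Computational Introduction to Number Theory and Algebra*, 2nd ed. Cambridge University Press.

Tichavský, P., Phan, A. H. and Koldovský, Z. (2013). Cramér–Rao-induced bounds for CANDECOMP/PARAFAC tensor decomposition. arXiv:1209.3215.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, M. and Nehorai, A. (2017). Coarrays, MUSIC, and the Cramér–Rao bound. *IEEE Trans. Signal Process.* 65.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* 5.

Ye, H. and Yau, C. Y. (2026). Identification problem and quasi-maximum likelihood estimation for matrix-variate CP-factor models. arXiv:2609.20910.

## Appendix A. Proofs

### A.1 Proofs of main theorems

**Proof of Proposition 1.** Put $C_1=16K(K+1)$. Take a prime $q_0$ and integers $s\ge1$ and $0\le s_0\le s$. Set $q=q_0^s$ and $L=q_0^{s_0}$. Assume
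$$q\ge2C_1s/\vartheta,\qquad Lq^K\le r-1.\tag{5}$$
These parameters are chosen in Step 4.

*Step 1: residue vectors.* The number of monic irreducible polynomials of degree $n$ over $\mathbb F_{q_0}$ lies between $q_0^n/(2n)$ and $q_0^n/n$ (Shoup, 2009, Chapter 19). Since $q/(2s)\ge K+1$, there are $K+1$ disjoint sets of such polynomials of degree $s$, each of size at least $q/(4(K+1)s)$. Call $K$ of them $W_1,\dots,W_K$.

If $s_0=s$, let $W_0$ be the remaining set. If $1\le s_0<s$, let $W_0$ contain all monic irreducibles of degree $s_0$. In both cases $|W_0|\ge L/(4(K+1)s_0)$.

For a polynomial $p$ of degree less than $2Ks$, let $b_{pk}$ be the normalization of the vector
$$\big(\mathbf 1\{p\equiv y \bmod f\}-1/q\big)_{f\in W_k,\ y\bmod f}.$$
Define $u_p$ in the same way from $W_0$, with $L$ in place of $q$. If $s_0=0$, put $u_p=1\in\mathbb R$.

If a proportion $\pi$ of $W_k$ divides $p-p'$, then $b_{pk}^\top b_{p'k}=(\pi-1/q)/(1-1/q)$. A nonzero $p-p'$ has at most $2Ks/n$ monic irreducible divisors of degree $n$. Hence, for $p\ne p'$,
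$$|b_{pk}^\top b_{p'k}|\le C_1s/q\le\vartheta/2,\qquad|u_p^\top u_{p'}|\le C_1s/L.\tag{6}$$

*Step 2: loadings.* A *block* is a coset of the space of polynomials of degree less than $Ks+s_0$. It has $Lq^K$ elements. There are $q^{2K}\ge r$ polynomials of degree less than $2Ks$. Choose $r-1$ of them, including a union $\mathcal B$ of blocks with $n=|\mathcal B|\ge r/4$.

Place the $b_{p1}$, the $u_p$ and a unit vector $a_{11}$ in mutually orthogonal subspaces of $\mathbb R^{d_1}$. For $k\ge2$, take a unit vector $a_{1k}$ orthogonal to all $b_{pk}$. This is possible if $d_{\min}\ge2q^2/s+2$.

The other $r-1$ factors are indexed by the chosen polynomials. With $\epsilon^2=L/q$, put
$$a_{p1}=\sqrt{1-\epsilon^2}\,b_{p1}+\epsilon u_p,\qquad a_{pk}=\sqrt{1-\vartheta^2/4}\;b_{pk}+\tfrac\vartheta2\,a_{1k}\quad(k\ge2).$$
By (6), their coherence is at most $2C_1s/q\le\vartheta$ in mode 1, and at most $\vartheta/2+\vartheta^2/4\le\vartheta$ in the other modes. Their inner products with $a_{1k}$ are $0$ for $k=1$ and $\vartheta/2$ for $k\ge2$.

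*Step 3: the relation (3).* Let $p$ be uniform on a block. By the Chinese remainder theorem, its residues modulo distinct irreducibles of total degree at most $Ks+s_0$ are independent and uniform.

If $s_0\ge1$, the residues modulo members of $W_0$ are therefore pairwise independent. So $\sum_{\mathcal B}u_pu_p^\top$ is block diagonal, with equal blocks proportional to $I-\mathbf 1\mathbf 1^\top/L$. Its trace is $n$. Thus it equals $n/m$ times the projection onto a subspace $\mathcal U$ of some dimension $m$. The same holds for $s_0=0$, with $m=1$.

For $v\in\mathcal U$, expand $\sum_{\mathcal B}(u_p^\top v)\,a_p$ using the definition of the $a_{pk}$. An entry of any term involves moduli of total degree at most
$$\max\{s_0+Ks,\ 2s_0+(K-1)s\}=Ks+s_0 .$$
If the term contains some $b_{pk}$, the corresponding modulus occurs exactly once and its indicator is centered. Such a term sums to zero. The only remaining term gives
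$$\sum_{p\in\mathcal B}(u_p^\top v)\,a_p=\frac nm\,\epsilon\,(\vartheta/2)^{K-1}\;v\otimes a_{12}\otimes\cdots\otimes a_{1K}.$$
For unit $v$ we have $\sum_{\mathcal B}(u_p^\top v)^2=n/m$. The confounding level is therefore
$$n\epsilon^2(\vartheta/2)^{2K-2}\ \ge\ c\,r\vartheta^{2K-2}L/q.\tag{7}$$

*Step 4: parameters.* For (ii), write $\alpha=K+s_0/s$. By Bertrand's postulate there is a prime $q_0$ between $(2C_1s/\vartheta)^{1/s}$ and twice that number. Then $q\vartheta$ lies between constants depending on $K$ and $\alpha$. Also $Lq^K=q^\alpha$ and $L/q=q^{\alpha-K-1}$. Thus (5) and the dimension requirement hold, and (7) proves (ii).

For (i), take $q_0=2$ and the least $s$ with $2^s\ge2C_1s/\vartheta$. Then $q\le4C_1s/\vartheta$ and $s\le C\log r$, so the dimension requirement holds. There are two cases.

- If $q^K\le r-1$, take the largest $s_0\le s$ allowed by (5). Then $L/q\ge\min\{1,r/(4q^{K+1})\}$, and (7) is at least $cJ/s^{K+1}$.
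- Otherwise $r\vartheta^K\le Cs^K$. Part (ii) with $\alpha=K$ gives the level $cr\vartheta^{2K-1}\ge cJ/s^K$.

*Step 5: the claim in Remark 5.* Take $s=1$ and a prime $q\in[2C_1/\vartheta,4C_1/\vartheta]$. Use loadings $b_{pk}$ for $r$ polynomials, including all those of degree less than $2K-1$. For the latter, replace $b_{p1}$ by $\sqrt{1-\vartheta/2}\,b_{p1}\pm\sqrt{\vartheta/2}\,u$. Here $u$ is a unit vector orthogonal to all $b_{p1}$, and the sign is the same for all $p$.

The two signs give different $\vartheta$-incoherent systems. The terms of $AA^\top$ that depend on the sign involve at most $2K-1$ linear moduli, with the one from $W_1$ occurring once. They sum to zero as in Step 3. For identically distributed Gaussian factors, the two laws therefore coincide. ∎

**Proof of Proposition 2.** We have $A^\top U_{ik}=DA_k^\top(I-a_{ik}a_{ik}^\top)$. Here $D$ is diagonal, $D_{ii}=0$, and $D_{jj}=\prod_{l\ne k}a_{jl}^\top a_{il}$ for $j\ne i$. Since $\|D\|_{\rm S}\le\vartheta^{K-1}$, both bounds for $A^\top U_{ik}$ follow.

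Next, $A^\top(I-\Phi)=(I-2G)_+A^\top$. This gives the second spectral bound. Let $\Pi$ project onto the eigenvectors of $G$ with eigenvalue below $1/2$. Its rank $m$ satisfies
$$m\le4\|G-I\|_{\rm F}^2\le4r^2\vartheta^{2K}.$$
Splitting $A_k^\top A_k$ into the identity and its off-diagonal part gives
$$\|A^\top(I-\Phi)U_{ik}\|_{\rm F}^2\le\mathrm{tr}(\Pi DA_k^\top A_kD)\le\vartheta^{2K-2}\big(m+\sqrt m\,r\vartheta\big)\le6r^2\vartheta^{3K-1}.\qquad∎$$

**Proof of Theorem 1.** Start from the system in Proposition 1. We may assume $r\ge4\vartheta^{-2}$. Choose a mode $k$, orthonormal vectors $v_1,\dots,v_m\perp a_{1k}$, and $\tau>0$ with $m\tau^2\le1/r$. For $\omega\in\{\pm1\}^m$, replace $a_{1k}$ by
$$a_{1k}(\omega)=\sqrt{1-m\tau^2}\,a_{1k}+\tau\sum_l\omega_lv_l .$$
Every resulting system is $\vartheta$-incoherent, since $\tau\sqrt m\le\vartheta/2$.

Suppose the laws at neighboring vertices satisfy $H^2\le1/4$. Their total variation distance is then at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator of $\omega$ then has expected Hamming error at least $m/4$ at some vertex.

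Given $\hat a$, let $\hat\omega$ minimize the loss $\ell_1$ over the vertices. Consider the event $\max_i\ell_i\le1/100$. In the distance $\max_k\|a_ka_k^\top-a_k'a_k'^\top\|_{\rm S}$, distinct tuples of a system are at least $\sqrt3/2$ apart. On this event, the estimated and true tuples are therefore matched one to one. Only the tuple matched to factor 1 can lie within $1/10$ of a candidate for that factor.

By the triangle inequality, the candidates $\hat\omega$ and $\omega$ are then at squared distance at most $4\ell_1$. That squared distance is at least $2\tau^2\,\mathrm{Ham}(\hat\omega,\omega)$. Off the event, use $\mathrm{Ham}\le m$ and Markov's inequality. This gives
$$2\tau^2\,\mathbb E\,\mathrm{Ham}(\hat\omega,\omega)\le(4+200\,rm\tau^2)\,\mathcal R(\hat a)\le204\,\mathcal R(\hat a).$$
Hence $\sup\mathcal R(\hat a)\ge m\tau^2/408$. We apply this twice.

First take $k=1$ and a basis of $\mathcal U$. By (3), flipping $\omega_l$ has the same effect on the data as shifting each $g_{jt}$, $j\ne1$, by $\pm2\tau\gamma_jg_{1t}$. Condition on the first factor and the noise. Independence, Assumption 3 and data processing give
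$$H^2\le\frac{4\kappa\tau^2}\lambda\,\|\gamma\|^2\sum_t\mathbb Eg_{1t}^2\le\frac{4\kappa^2T\,m\tau^2}{J_0}.$$
So we may take $m\tau^2=\min(1/r,\ cJ_0/T)$.

Second, if $\sigma>0$, take $d_k=d_{\max}$ and $m=d_{\max}-1$. Given all factors, a flip is a Gaussian mean shift, so $H^2\le2\kappa T\tau^2/\nu$. We may take $m\tau^2=\min(1/r,\ c\nu d_{\max}/T)$. The larger of the two bounds proves the theorem. ∎

**Proof of Theorem 2.** Rescale so that $\lambda=1$. Then $1\le\lambda_i\le\kappa$ and $\nu\le1$. Put
$$\varepsilon=r\vartheta^{2K-1},\qquad\rho=r\vartheta^{2K-2},\qquad B=1+\rho+\nu d_{\max},\qquad\Omega=AA^\top+\nu I .$$
The assumed range of $r$ gives $\vartheta^{K-1}\le\varepsilon\le c_0$ and
$$\|A_k\|_{\rm S}^2\le2r\vartheta,\qquad\|\Omega\|_{\rm S}\le3r\vartheta^K,\qquad a_j^\top\Omega a_j\le3 .$$
We have $J=\rho\min(1,r\vartheta^{K+1})$, and this minimum is at least $\max(\vartheta,\varepsilon)$. Since $\varepsilon=\rho\vartheta$, it follows that
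$$\varepsilon B\le2J+\nu d_{\max}.\tag{8}$$
Let $\Psi=\widehat\Sigma-\Sigma$ and $\Xi=\sqrt T\,\Psi$. By Lemma 1 below, for every matrix $Z$,
$$\mathbb E\langle Z,\Xi\rangle^2\le C\|\Omega^{1/2}Z\Omega^{1/2}\|_{\rm F}^2.\tag{9}$$

*Step 1: the linearized model.* Let $P_j=a_ja_j^\top+\sum_kU_{jk}U_{jk}^\top$. It is an orthogonal projection, with range denoted by $\mathcal T_j$, and $P_j\preceq\sum_kV_{jk}V_{jk}^\top$. Consequently, for unit vectors $y_l$,
$$\|P_j(\otimes_ly_l)\|\le\sum_k\prod_{l\ne k}|y_l^\top a_{jl}|,\qquad\Big\|\sum_jP_j\Big\|_{\rm S}\le2Kr\vartheta^{K-1}.\tag{10}$$
The second bound is Gershgorin's theorem for the vectors $\otimes_{l\ne k}a_{jl}$. Proposition 2 gives $\|P_j\Omega P_j\|_{\rm S}\le C$ and $\mathrm{tr}(P_j\Omega)\le CB$.

For $\theta=(\theta_j)\in\bigoplus_j\mathcal T_j$, define
$$\mathcal L\theta=\sum_j(\theta_ja_j^\top+a_j\theta_j^\top).$$
For symmetric $Y$, the adjoint is $(\mathcal L^*Y)_j=2P_jYa_j$. Write $\mathcal L^*\mathcal L=\mathcal D+\mathcal O$, where $\mathcal D$ is the block diagonal part. The eigenvalues of $\mathcal D$ are 2 and 4.

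To bound $\mathcal O$, write $\theta_j=\sum_kV_{jk}v_{jk}$ with $\sum_k\|v_{jk}\|^2=\|\theta_j\|^2$. For each $i\ne j$, the form $\langle\theta,\mathcal O\theta\rangle$ has $4K^2$ terms. Each is bounded by one of
$$\vartheta^{2K-1}\|v_{ik}\|\|v_{jk}\|,\qquad\vartheta^{2K-2}|v_{ik}^\top a_{jk}|\,|a_{il}^\top v_{jl}| .$$
Summing by Cauchy–Schwarz, with $\|A_k\|_{\rm S}^2\le2r\vartheta$, gives $\|\mathcal O\|_{\rm S}\le C\varepsilon$. For small $c_0$ we obtain $I\preceq\mathcal L^*\mathcal L\preceq5I$. Put $\mathcal L^+=(\mathcal L^*\mathcal L)^{-1}\mathcal L^*$.

Suppose $\theta$ is supported on block $i$, with $\theta_i=V_{ik}v$ and $\|v\|=1$. For $j\ne i$, (10) gives
$$\|(\mathcal O\theta)_j\|=2\|P_j(G_{ij}\theta_i+a_i\,\theta_i^\top a_j)\|\le C\big(\vartheta^{2K-1}+\vartheta^{2K-2}|v^\top a_{jk}|\big).$$
Summing the squares shows that
$$\|\mathcal O\theta\|^2\le Cr\vartheta^{4K-3}\|\theta\|^2\quad\text{for every $\theta$ supported on one block.}\tag{11}$$

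*Step 2: the linearized least squares error.* Let $\xi=\mathcal L^+\Xi$. By (9), for every $\theta$,
$$\mathbb E\langle\xi,\theta\rangle^2\le Cr^2\vartheta^{2K}\|\theta\|^2,\qquad\mathbb E\|\xi\|^2\le\mathbb E\|\mathcal L^*\Xi\|^2\le CrB.\tag{12}$$
If $\theta$ is supported on block $j$, then $\langle\xi,\mathcal D\theta\rangle=2\theta_j^\top\Xi a_j-\langle\xi,\mathcal O\theta\rangle$. The first term has second moment at most $C\|\theta\|^2$, by (9). The second has second moment at most $C\varepsilon^3\|\theta\|^2$, by (11) and (12). Hence
$$\mathbb E(\xi_j^\top w)^2\le C\|P_jw\|^2\qquad\text{for all }w\in\mathbb R^d.\tag{13}$$

Fix $i,k$ and write $U=U_{ik}$. Put $y=\sum_{j\ne i}G_{ij}\xi_j$ and $z=(\xi_j^\top a_i)_{j\le r}$. Then
$$(\mathcal L\xi)a_i=\xi_i+y+Az .$$
By (10) and (13), $\mathbb E\|z\|^2\le C(1+\rho)\le CB$.

To bound $U^\top y$, split $V_{ik}^\top\xi_j$ into its parts orthogonal and parallel to $a_{jk}$. With $D$ as in the proof of Proposition 2, for $j\ne i$,
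$$V_{ik}^\top\xi_j=D_{jj}\,U_{jk}^\top\xi_j+a_{jk}\,(\xi_j^\top V_{ik}a_{jk}).$$
By (10), $\|P_jV_{ik}a_{jk}\|\le K\vartheta^{K-2}$. Using $|G_{ij}|\le\vartheta^K$, (12) and (13), we get
$$\mathbb E\|U^\top y\|^2\le2r\vartheta^{4K-2}\,\mathbb E\|\xi\|^2+C\|A_k\|_{\rm S}^2\,r\vartheta^{4K-4}\le C(\varepsilon^2B+\varepsilon\rho)\le C\varepsilon B.\tag{14}$$

The normal equations imply $U^\top(\Xi-\mathcal L\xi)a_i=0$. That is,
$$U^\top\xi_i=U^\top\Xi a_i-U^\top y-U^\top Az.\tag{15}$$
Proposition 2 gives $\|A^\top U\|_{\rm S}^2\le2\varepsilon$. With (9) and (14), this yields
$$\mathbb E\|U^\top\xi_i-U^\top\Xi a_i\|^2\le C\varepsilon B,\qquad\mathbb E\|U^\top\Xi a_i\|^2\le C(\rho+\nu d_{\max}).\tag{16}$$
By (8), $\mathbb E\|U^\top\xi_i\|^2\le C(\rho+\nu d_{\max})$. Summing over $k$, and using (13) for the component along $a_i$, gives $\mathbb E\|\xi_i\|^2\le CB$.

*Step 3: the linearized corrected error.* Define $\chi=U^\top\xi_i-U^\top\Phi(\Xi-\mathcal L\xi)a_i$. By (15),
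$$\chi=U^\top(I-\Phi)\Xi a_i-U^\top y-U^\top(I-\Phi)Az+U^\top\Phi\xi_i+U^\top\Phi y .$$
Since $\Phi^2\preceq2AA^\top$, we have $\|\Phi U\|_{\rm S}^2\le4\varepsilon$ and $\|\Phi U\|_{\rm F}^2\le2\rho$.

By (9) and Proposition 2, the first term has second moment at most $C(r^2\vartheta^{3K-1}+\nu d_k)$. The next three have second moments at most $C\varepsilon B$, by Step 2 and the spectral norm bounds.

For the last term, (10) and (12) give, for every $w\in\mathbb R^d$,
$$\mathbb E(w^\top y)^2\le Cr^2\vartheta^{2K}\sum_{j\ne i}G_{ij}^2\|P_jw\|^2\le Cr^3\vartheta^{5K-1}\|w\|^2 .$$
Summing over the columns $w$ of $\Phi U$ bounds its second moment by $C\rho r^3\vartheta^{5K-1}=C\varepsilon^2r^2\vartheta^{3K-1}$. With (8),
$$\mathbb E\|\chi\|^2\le C(r^2\vartheta^{3K-1}+\nu d_{\max}).\tag{17}$$

*Step 4: the remainder.* Let $\Delta=\|\Psi\|_{\rm F}$ and $\widetilde\Sigma=\widehat\Sigma-R$. The truth is feasible in Algorithm 1, so $\|R\|_{\rm F}\le\Delta$ and $\|\widetilde\Sigma-\Sigma\|_{\rm F}\le2\Delta$.

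Work on the event $\Delta\le c\vartheta$. Apply Lemma 3 below with coherence $2\vartheta$. After relabeling and sign changes, which do not affect the losses,
$$\sum_j\Big(|\tilde\lambda_j-\lambda_j|^2+\sum_k\|\tilde a_{jk}-a_{jk}\|^2\Big)\le C\Delta^2.\tag{18}$$
For small $c$, the coherence constraint is then inactive and $\tilde\lambda_j\ge1/2$. The first-order conditions are $\tilde P_jR\tilde a_j=0$. They imply $\|P_jRa_j\|\le C\Delta\max_k\|\tilde a_{jk}-a_{jk}\|$, and so $\|\mathcal L^*R\|\le C\Delta^2$.

Put $\theta_j=\frac12(\tilde\lambda_j-\lambda_j)a_j+\lambda_j\sum_kU_{jk}\tilde a_{jk}$. Expanding each rank-one term and summing the remainders by (18) gives $\widetilde\Sigma-\Sigma=\mathcal L\theta+O(\Delta^2)$. Here and below, $O(\cdot)$ refers to Euclidean or Frobenius norm, with constants depending only on $K$ and $\kappa$. Thus $\Psi=R+\mathcal L\theta+O(\Delta^2)$. Applying $\mathcal L^+$ gives
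$$\theta=T^{-1/2}\xi+O(\Delta^2),\qquad R=T^{-1/2}(\Xi-\mathcal L\xi)+O(\Delta^2).$$

The same expansion with all weights equal to one gives $\|\tilde A\tilde A^\top-AA^\top\|_{\rm F}\le C\Delta$. For symmetric $X,Y$ with eigenpairs $(x_l,u_l)$ and $(y_n,v_n)$,
$$\|\varphi(X)-\varphi(Y)\|_{\rm F}^2=\sum_{l,n}(\varphi(x_l)-\varphi(y_n))^2(u_l^\top v_n)^2\le4\|X-Y\|_{\rm F}^2 .$$
Hence $\|\tilde\Phi-\Phi\|_{\rm F}\le C\Delta$. Since $\|R\|_{\rm F}\le\Delta$, the correction in Algorithm 1 equals $\lambda_i^{-1}U^\top\Phi Ra_i+O(\Delta^2)$.

Let $\check a_{ik}$ be the corrected vector before normalization. Its norm is at least one, because the correction is orthogonal to $\tilde a_{ik}$. We have shown that
$$(I-a_{ik}a_{ik}^\top)\tilde a_{ik}=\frac{U^\top\xi_i}{\lambda_i\sqrt T}+O(\Delta^2),\qquad(I-a_{ik}a_{ik}^\top)\check a_{ik}=\frac\chi{\lambda_i\sqrt T}+O(\Delta^2).\tag{19}$$
Off the event, each loss is at most $1\le C\Delta^4/\vartheta^4$. Lemma 1 gives $\mathbb E\Delta^4/\vartheta^4\le CQ_T$. The theorem now follows from Step 2, (17) and (19), on summing over $k$. ∎

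**Proof of Theorem 3.** Keep the preceding notation. Take the system of Proposition 1(ii) with $\alpha=K$, and let $U=U_{11}$. By construction, $\|A^\top U\|_{\rm F}^2=(r-1)(\vartheta/2)^{2K-2}\ge c\rho$.

Apply the last statement of Lemma 1 to the symmetric part of $wa_1^\top$, for each column $w$ of $U$. It gives $\mathbb E(w^\top\Xi a_1)^2\ge\frac12(w^\top\Omega w)(a_1^\top\Omega a_1)$. Summing, $\mathbb E\|U^\top\Xi a_1\|^2\ge c\rho$. Since $\nu=0$, we have $\varepsilon B=(\vartheta+\varepsilon)\rho$. For small $c_0$, (16) therefore gives $\mathbb E\|U^\top\xi_1\|^2\ge c\rho$.

On the event $\Delta\le c\vartheta$, the minimum defining $\ell_1$ is attained at the matched tuple, and (19) applies. Off this event, $\|\xi\|^2/T\le\Delta^2\le C\Delta^4/\vartheta^2$. Hence $\mathbb E\ell_1\ge c\rho/T-CQ_T$. Finally, $Q_T\le\vartheta^{K-1}/T\le\vartheta\rho/T$, which is absorbed for small $c_0$. ∎

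### A.2 Technical Lemmas

**Lemma 1.** *Suppose Assumptions 1 and 2 hold with $\lambda=1$. Then, for every matrix $Z$,*
$$\big(\mathbb E\langle Z,\Xi\rangle^4\big)^{1/4}\le C\|\Omega^{1/2}Z\Omega^{1/2}\|_{\rm F},\qquad\mathbb E\|\Psi\|_{\rm F}^4\le C(r+\nu d)^4/T^2 .$$
*For the factors (4) with $\sigma=0$ and symmetric $Z$, also $\mathbb E\langle Z,\Xi\rangle^2\ge\|\Omega^{1/2}Z\Omega^{1/2}\|_{\rm F}^2$.*

*Proof.* Symmetrizing $Z$ does not increase the right side of the first bound, so take $Z$ symmetric. Stack the observations into a vector $x$ with covariance $\Gamma$. Then $\Gamma\preceq\kappa I_T\otimes\Omega$, and
$$\langle Z,\widehat\Sigma\rangle=x^\top(S\otimes Z)x/(T-h).$$
Here $S$ is the symmetrized lag-$h$ shift, with $\|S\|_{\rm F}^2=(T-h)/2$.

Whittle (1960) shows that $\zeta^\top M\zeta-\mathbb E\zeta^\top M\zeta$ has $L^4$ norm at most $C\|M\|_{\rm F}$ when the coordinates of $\zeta$ are independent and centered, with eighth moments at most $\kappa$. This extends to infinite sequences by truncation.

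The vector $x$ is a linear function of such standardized coordinates. Hence the centered $L^4$ norm of $x^\top(S\otimes Z)x$ is at most $C\|\Gamma^{1/2}(S\otimes Z)\Gamma^{1/2}\|_{\rm F}$. This Frobenius norm is increasing in $\Gamma$, which proves the first bound.

Apply the first bound to each entry of $\Psi$. Minkowski's inequality and $\mathrm{tr}\,\Omega=r+\nu d$ give the second bound.

In the Gaussian case, the variance of the quadratic form is twice the squared Frobenius norm above. For (4) we have $\Gamma\succeq I_T\otimes\Omega$, which gives the last claim. ∎

The remaining two lemmas localize the least squares fit. Put $N=2K$ and $\varepsilon_0=\vartheta+r\vartheta^{N-1}$.

**Lemma 2.** *Let $\varepsilon_0\le1$. For $l\le N$, let $\{x_{il}\}_i$ and $\{y_{jl}\}_j$ be families of at most $r$ unit vectors. Fix $n\ne n'$. Suppose $\{x_{il}\}_i$ is $\vartheta$-incoherent for $l\ne n$, and $\{y_{jl}\}_j$ is $\vartheta$-incoherent for $l\ne n'$. Put $F_{ij}=\prod_{l\ne n,n'}|x_{il}^\top y_{jl}|$. If $F_{ij}\le\tau$ on a set $\mathcal I$ of pairs, then for nonnegative vectors $\alpha,\beta$,*
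$$\sum_{(i,j)\in\mathcal I}\alpha_i\beta_j\prod_l|x_{il}^\top y_{jl}|\le(\tau+3\sqrt{\varepsilon_0})\,\|\alpha\|\|\beta\| .$$

*Proof.* For a unit vector $x$ and any $m$ members of a $\vartheta$-incoherent family, $\sum(x^\top y_j)^2\le1+m\vartheta$. Hence $\sum_j((x^\top y_j)^2-\vartheta)_+\le1$. This is the classical large values inequality of Halász and Bombieri. It gives
$$|x_{in}^\top y_{jn}|\le\sqrt\vartheta+\sqrt{p_{ij}},\qquad|x_{in'}^\top y_{jn'}|\le\sqrt\vartheta+\sqrt{p'_{ij}},$$
where $\sum_jp_{ij}\le1$ and $\sum_ip'_{ij}\le1$.

For $l\ne n,n'$, the $(N-2)$-th tensor powers of either family have a Gram matrix of norm at most $1+r\vartheta^{N-2}=\varepsilon_0/\vartheta$. Since $N-2$ is even, $F_{ij}$ is at most the average over these $l$ of $(x_{il}^\top y_{jl})^{N-2}$. Likewise, $F_{ij}^2$ is at most the average of their squares. Thus $\|F\|_{\rm S}$, and every row and column sum of $(F_{ij}^2)$, are at most $\varepsilon_0/\vartheta$.

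Now expand $(\sqrt\vartheta+\sqrt{p_{ij}})(\sqrt\vartheta+\sqrt{p'_{ij}})F_{ij}$. By these bounds and Cauchy–Schwarz, the four sums are at most $\varepsilon_0$, $\sqrt{\varepsilon_0}$, $\sqrt{\varepsilon_0}$ and $\tau$, each times $\|\alpha\|\|\beta\|$. ∎

**Lemma 3.** *Let $\{a_{ik}\}$ and $\{a'_{ik}\}$ be $\vartheta$-incoherent systems of $r$ factors, with $\lambda_i\ge1$ and $\mu_i\in\mathbb R$. Put $M=\sum_i\lambda_ia_ia_i^\top-\sum_i\mu_ia_i'a_i'^\top$. If $\varepsilon_0\le c$ and $\|M\|_{\rm F}\le c$, then after relabeling and sign changes,*
$$\sum_i\Big(|\lambda_i-\mu_i|^2+\sum_k\|a_{ik}-a'_{ik}\|^2\Big)\le C\|M\|_{\rm F}^2 .$$

*Proof.* Let $\eta=(300N)^{-2}$, and take $c$ small enough that $\sqrt{\varepsilon_0}\le\eta/8$. View $a_ia_i^\top$ as a tensor of order $N$, with $a_{i,K+k}=a_{ik}$.

Call $a_i$ and $a_j'$ *partners* if $|a_i^\top a_j'|>1-\eta$. After sign changes, partners are within $\sqrt{2\eta}$ in each mode. In each mode, a member of such a pair has absolute inner product at most $\vartheta+\sqrt{2\eta}\le3\sqrt\eta$ with every loading vector of either system outside the pair. In particular, partners are unique. Give them a common index.

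For a pair, put $M_i=\lambda_ia_ia_i^\top-\mu_ia_i'a_i'^\top$ and $\gamma=(a_i^\top a_i')^2$. Then $\|M_i\|_{\rm F}^2=(\lambda_i-\mu_i\gamma)^2+\mu_i^2(1-\gamma^2)$. Since $a_{ik}^\top a_{ik}'\ge\gamma$,
$$|\lambda_i-\mu_i|\le2\|M_i\|_{\rm F},\qquad|\mu_i|\,\|a_{ik}-a'_{ik}\|\le\sqrt2\,\|M_i\|_{\rm F}.\tag{20}$$
Telescoping gives
$$M_i=\sum_{n=1}^Na'_{i1}\otimes\cdots\otimes a'_{i,n-1}\otimes u_{in}\otimes a_{i,n+1}\otimes\cdots\otimes a_{iN},$$
where $u_{i1}=\lambda_ia_{i1}-\mu_ia'_{i1}$ and $u_{in}=\mu_i(a_{in}-a_{in}')$ for $n\ge2$. By (20), $\|u_{in}\|\le4\|M_i\|_{\rm F}$.

Write $M=M'+M''$, where $M'$ is the sum of the $M_i$ over the pairs. Let $X^2=\sum\|M_i\|_{\rm F}^2$. Let $Y^2$ be the sum of the squared weights of all terms without a partner. We bound three quantities.

- In $\|M'\|_{\rm F}^2$, the cross terms $i\ne j$ with a given common $n$ total at most $16r\vartheta^{N-1}X^2$. For $n\ne n'$, apply Lemma 2 with $\tau=9\eta$. This gives $\|M'\|_{\rm F}^2\ge(1-160N^2\eta)X^2$.
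- In $\|M''\|_{\rm F}^2$, use Gershgorin's theorem within each system. Between the systems, apply Lemma 2 with $n=1$ and $n'=2$, for which $F_{ij}\le|a_i^\top a_j'|\le1-\eta$. This gives $\|M''\|_{\rm F}^2\ge(\eta-4\sqrt{\varepsilon_0})Y^2\ge\eta Y^2/2$.
- For $\langle M',M''\rangle$, apply Lemma 2 to each $n$ and each unpartnered family, with any $n'\ne n$ and $\tau=9\eta$. This gives $2|\langle M',M''\rangle|\le160N\eta XY\le\eta Y^2/4+160^2N^2\eta X^2$.

Together these yield $\|M\|_{\rm F}^2\ge X^2/2+\eta Y^2/4$. If some $a_i$ had no partner, then $Y\ge1$, which is impossible for small $c$. So all terms are paired. By (20), $\mu_i\ge1/2$, and summing the squares in (20) proves the lemma. ∎
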